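# Beyond GSW: Optimal Sparse Shrinkage and Mallows' Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized "self-Wiener" (GSW) filtering uses a threshold to trade noise suppression against signal preservation. We study the componentwise rule that makes this trade optimally, leaving the least residual noise for a given worst-case mean-square error (MSE). This rule is the posterior mean for a least favorable $\varepsilon$-sparse prior. In 1978, Mallows conjectured that this prior is a lattice with geometric weights. We prove that the conjecture is false for every $\varepsilon\in(0,1)$, even if the lattice is shifted or finitely many atoms are altered. We then prove that it holds asymptotically for every sufficiently small $\varepsilon$: the $k$-th gap and the $k$-th log-ratio of weights are within $\varepsilon^{(1-o(1))k}$ of limiting values. The optimal rule is therefore an asymptotically periodic staircase. Two scalar equations give the sparse minimax MSE with relative error at most $\varepsilon^{1-o(1)}$. For complex coefficients, the prior consists of concentric rings with the same limiting constants.

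## I. Introduction

Many denoising methods transform the data, shrink each coefficient separately, and transform back [1]. The shrinkage rule has two competing tasks. It should remove the noise from coefficients that carry no signal, and it should do limited damage to the rest.

The "self-Wiener" filter of Weiss and Nadler [2] is a recent rule of this kind. Weiss [3] added a tunable threshold and computed the MSE of the resulting GSW rule at low and high signal-to-noise ratio (SNR). Raising the threshold reduces the residual noise but enlarges the MSE at intermediate SNR.

The best possible version of this trade-off is a classical problem, posed by Bickel [4]. Its dual asks for the least favorable prior among those with mass at least $1-\varepsilon$ at zero. The value of the dual is the minimax MSE of sparse denoising, which also governs phase transitions of message-passing algorithms in compressive sensing [5]. Mallows [6] conjectured that the nonzero atoms of this prior are equally spaced and have geometric weights. Numerical work attributed to Donoho suggested shifting the progression away from the origin (see [4], [7]).

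However, little has been proved about the shape of the prior. Bickel and Collins [7] showed that it is discrete. The leading term of the minimax MSE as $\varepsilon\to0$ appears in [4], [8]. The closest work to ours is that of Johnstone [9]. He obtained further terms on a logarithmic scale, verified that priors of Mallows' form are optimal to that accuracy, and expressed doubt that they are exactly optimal. The problem has since been revisited computationally [5], [10]. To our knowledge, neither the shifted conjecture nor convergence of the gaps had been decided for any fixed $\varepsilon$.

Our contributions are as follows:

- *The exact conjecture:* For every $\varepsilon$, the least favorable prior has bounded gaps and exponential tails, but no tail of it is a geometric lattice.
- *The asymptotic conjecture:* For every sufficiently small $\varepsilon$, we construct the least favorable prior and show that it converges exponentially fast to a geometric lattice. This determines the optimal trade-off up to a relative error that is a power of $\varepsilon$.
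- *Complex coefficients:* In the complex model of [3], the prior for small $\varepsilon$ consists of rings whose spacings and weight ratios converge to the constants of the real problem.

Section II states the problem. Section III presents the results, Section IV interprets them for denoising, and Section V concludes. Full proofs are in the appendices.

## II. Problem Formulation

A componentwise rule can be analyzed one coefficient at a time. After dividing by the noise level, we observe

$$y=x+\xi,\qquad \xi\sim\mathcal N(0,1). \tag{1}$$

The model is real except in Proposition 3, where the real and imaginary parts of the noise are independent $\mathcal N(0,1)$ variables. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Q\triangleq1-\Phi$.

The MSE of a rule $f$ is $R_f(x)\triangleq\mathbb E|f(x+\xi)-x|^2$. The least-squares (LS) rule $f(y)=y$ has MSE $1$. For GSW with threshold $\lambda$, the residual noise $R_f(0)$ is the constant $\rho_{\rm GSW}(\lambda)$ of [3]. Its MSE at $x=\lambda-1$ is at least $0.68(\lambda-1)^2$, since the output is zero whenever $|\xi|\le1$. The optimal trade-off is

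$$\rho^*(B)\triangleq\inf\Big\{R_f(0):\ \sup_x R_f(x)\le B\Big\}. \tag{2}$$

For a prior $\pi$, let $m\triangleq\pi*\varphi$. The posterior mean is the nondecreasing function

$$f_\pi(y)=y+m'(y)/m(y). \tag{3}$$

Write $R_\pi$ for its MSE function and $\mathsf{mmse}(\pi)\triangleq\int R_\pi\,d\pi$. A prior is *least favorable* for $\varepsilon\in(0,1)$ if it attains

$$M(\varepsilon)\triangleq\sup\{\mathsf{mmse}(\pi):\ \pi(\{0\})\ge1-\varepsilon\}. \tag{4}$$

Since $\mathsf{mmse}(\pi)=1-\int m'^2/m$, this is Mallows' problem of minimizing Fisher information. His conjecture is that, for some $g>0$ and $\beta\in(0,1)$, the solution has the form

$$\pi=(1-\varepsilon)\delta_0+c\sum_{k\ge1}\beta^k(\delta_{kg}+\delta_{-kg}). \tag{5}$$

Problems (2) and (4) are linked by a standard criterion (cf. [4], [7]), valid in both the real and complex models.

**Lemma 1 (Optimality criterion).** *Let $\pi=(1-\varepsilon)\delta_0+\varepsilon\nu$ and $B=\sup R_\pi$. Then $\pi$ is least favorable if and only if $B<\infty$ and $R_\pi=B$ holds $\nu$-almost everywhere. In that case, $\pi$ is the only least favorable prior, and $f_\pi$ is the only solution of (2), up to null sets.*

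*Proof.* Under the stated condition, every competitor $\pi'$ satisfies

$$\mathsf{mmse}(\pi')\le\int R_\pi\,d\pi'\le(1-\varepsilon)R_\pi(0)+\varepsilon B=\mathsf{mmse}(\pi).$$

Equality forces $f_{\pi'}=f_\pi$. The marginals then agree by (3), so $\pi'=\pi$. Similarly, a feasible rule with $R_f(0)\le R_\pi(0)$ is Bayes for $\pi$, so it equals $f_\pi$.

Conversely, let $\pi$ be least favorable. Put $\pi'=(1-\varepsilon)\delta_0+\varepsilon\delta_x$ and $\pi_t=(1-t)\pi+t\pi'$. Then

$$\mathsf{mmse}(\pi)\ge\mathsf{mmse}(\pi_t)\ge(1-t)\,\mathsf{mmse}(\pi)+t\int R_{\pi_t}\,d\pi'.$$

Thus $\int R_{\pi_t}d\pi'\le\mathsf{mmse}(\pi)$. As $t\to0$, Fatou's lemma gives $R_\pi(x)\le\int R_\pi\,d\nu<\infty$ for every $x$. ∎

## III. The Optimal Shrinkage Rule

We first introduce coordinates in which the criterion of Lemma 1 nearly decouples, and then state the results.

### A. Definition and Intuition

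A *chain* is a measure $\sum_j w_j\delta_{\mu_j}$ with positive weights and increasing atoms, indexed by an interval of integers. Its total mass may be infinite. We describe the step from atom $j-1$ to atom $j$ by $s_j=(g_j,a_j)$, where

$$g_j\triangleq\mu_j-\mu_{j-1},\qquad w_j/w_{j-1}=e^{-g_j^2/2-g_ja_j}. \tag{6}$$

The posterior probabilities $W_j(y)$ of the atoms then satisfy

$$W_j(y)/W_{j-1}(y)=e^{g_j(y-t_j)},\qquad t_j\triangleq\mu_j+a_j. \tag{7}$$

When the gaps are large, the posterior mean resembles a staircase that rises from $\mu_{j-1}$ to $\mu_j$ near $t_j$.

Consider a single step $s=(g,a)$, with atoms at $-g$ and $0$. Define

$$P_n(g,h)\triangleq\mathbb E\big[(1+e^{g(\xi-h)})^{-n}\big],\qquad n=1,2. \tag{8}$$

The posterior mean is $f_s(y)=-g/(1+e^{g(y-a)})$, and its MSE at $u$ is

$$F(s,u)=u^2+2ugP_1(g,a-u)+g^2P_2(g,a-u). \tag{9}$$

Requiring the value $B$ and a zero derivative at the upper atom gives

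$$g^2P_2(g,a)=B,\qquad 2P_1(g,a)=g\,\partial_aP_2(g,a). \tag{10}$$

Put $b\triangleq\sqrt B$, and define $\alpha>0$ by $\varphi(\alpha)=2/b$, so that $\alpha\sim\sqrt{2\log b}$. For large $B$, we show that (10) has exactly one solution $\bar s=(\bar g,\bar a)$ in the rectangle

$$\mathcal K\triangleq\{(g,a):\ |g-b|\le1,\ |a-\alpha|\le\alpha^{-2}\}. \tag{11}$$

If the steps did not interact, each would solve (10), and (5) would follow. The two-atom approximation and the offset $a$ already appear in the risk asymptotics of [8], [9]. Our task is to control the interaction of infinitely many steps at a fixed $\varepsilon$.

### B. Structure of the Least Favorable Prior

#### 1) Arbitrary sparsity

The first result shows that the coarse features of (5) are always correct and that its exact form never is.

**Proposition 1 (Failure of Mallows' conjecture).** *Let $\varepsilon\in(0,1)$, let $\pi$ be least favorable, and put $B=\sup R_\pi$.*

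*(a) The support of $\pi$ is locally finite and unbounded in both directions, with gaps at most $2\sqrt{2B}+3$. There are $c,C>0$, depending on $\varepsilon$, such that $e^{-Cx}\le\pi([x,\infty))\le e^{-cx}$ for all large $x$.*

*(b) There are no $x_0\in\mathbb R$, $g>0$ and $\beta\in(0,1)$ such that*

$$\pi(E+g)=\beta\,\pi(E)\quad\text{for all Borel sets }E\subset[x_0,\infty). \tag{12}$$

*Proof sketch.* The full proof is in Appendix A. If (12) held, we could extend the tail pattern to the whole line and obtain a periodic MSE function. Its difference from $R_\pi$ tends to zero and is eventually nonzero. This is incompatible with $R_\pi$ taking the same value at all the atoms of the tail. ∎

Discreteness in part (a) is due to [7]. Part (b) excludes (5), its shifted version, every modification of finitely many atoms, and patterns with several atoms per period.

#### 2) Sparse regime

For small $\varepsilon$, the lattice emerges as a limit away from the origin.

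**Proposition 2 (Convergence to a geometric lattice).** *For every $\tau\in(0,1)$ there is $\varepsilon_0>0$ such that, for each $\varepsilon<\varepsilon_0$, the least favorable prior has the form*

$$\pi=w_0\delta_0+\sum_{k\ge1}w_k(\delta_{\mu_k}+\delta_{-\mu_k}),\qquad 0=\mu_0<\mu_1<\cdots,$$

*with $w_0=1-\varepsilon$. There are $g_*>0$ and $\beta_*\in(0,1)$ such that*

$$|\mu_k-\mu_{k-1}-g_*|+\Big|\log\frac{w_k}{w_{k-1}}-\log\beta_*\Big|\le\varepsilon^{(1-\tau)k}\quad\text{for all }k\ge1. \tag{13}$$

*As $y\to\infty$, the function $f_\pi(y)-y$ approaches a nonconstant function of period $g_*$.*

*The level $B=\max R_\pi$ satisfies $B\sim2\log(1/\varepsilon)$, and every sufficiently large $B$ occurs. Let $(\bar g,\bar a)$ solve (10) at this level, and put $\bar P_n=P_n(\bar g,\bar a)$. Then*

$$g_*\doteq\bar g,\qquad \varepsilon\doteq2\beta_*\doteq2e^{-\bar g^2/2-\bar g\bar a}, \tag{14}$$

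$$M(\varepsilon)\doteq\varepsilon\bar g^2\bar P_1,\qquad \rho^*(B)\doteq\varepsilon\bar g^2(\bar P_1-\bar P_2), \tag{15}$$

*where $\doteq$ denotes equality up to a factor $1+\mathcal O(\varepsilon^{1-\tau})$.*

*Proof sketch.* The full proof is in Appendix B. Steps that are $n$ positions apart interact with strength at most $\varepsilon^{(1-o(1))n}$. A fixed-point argument solves $R_\pi(\mu_k)=B$ and $R_\pi'(\mu_k)=0$ for all $k$ simultaneously. We verify that these points are global maxima and apply Lemma 1. Comparison with an exactly periodic chain gives (13). ∎

#### 3) Complex-valued case

In the complex model, LS has MSE $2$, so we write the worst-case MSE as $B+1$.

**Proposition 3 (Concentric rings).** *For every sufficiently small $\varepsilon$, the least favorable prior on $\mathbb C$ consists of an atom of mass $1-\varepsilon$ at zero and uniform measures of masses $w_k>0$ on circles of radii $\mu_1<\mu_2<\cdots$. If $\max R_\pi=B+1$, then*

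$$\mu_k-\mu_{k-1}\to g_*,\qquad w_k/w_{k-1}\to\beta_*\qquad(k\to\infty),$$

*where $g_*$ and $\beta_*$ are the constants of the real problem at level $B$.*

*Proof sketch.* The full proof is in Appendix C. The curvature of the rings is small enough for the same construction to apply. Every limit of the resulting parameters far from the origin solves the two-sided real system, whose solution in $\mathcal K^{\mathbb Z}$ is unique. ∎

**Remark 1 (Scope).** Proposition 1 covers every $\varepsilon$. Propositions 2 and 3 require $\varepsilon$ to lie below a constant that we have not computed. We do not prove convergence of the gaps for the remaining values.

## IV. Implications for Denoising

GSW approaches LS at high SNR [3], and soft thresholding approaches LS minus a constant. In the sparse regime, the rule that is optimal for (2) behaves differently from both:

- It is a smooth staircase at every amplitude. Its limiting step size is $g_*\sim\sqrt{2\log(1/\varepsilon)}$ noise standard deviations.
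- Its MSE returns to the maximum $B$ once per step. Hence no rule whose MSE converges to that of LS at high SNR can solve (2) exactly.
- Its performance is determined by the two equations (10), to the accuracy stated in (14) and (15). These formulas have errors that are powers of $\varepsilon$, whereas the relative errors of the expansions in [4], [8], [9] decay logarithmically.

## V. Conclusion

The least favorable sparse prior in real Gaussian noise is never exactly a geometric lattice, which disproves Mallows' conjecture at every sparsity level. For sufficiently sparse signals, it converges to such a lattice exponentially fast, and its complex counterpart has the same limiting spacing and weight ratio. This describes the optimal solution of the trade-off that the GSW threshold controls. Whether the gaps converge for every $\varepsilon\in(0,1)$ remains open.

## Appendix A: Proof of Proposition 1

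Write $f=f_\pi$ and $R=R_\pi$. We use the classical fact that LS is admissible in one dimension [11]. By strict convexity of the loss, it is then the only rule with MSE at most $1$ everywhere. Since $m$ is integrable, (3) shows that $f$ is not LS. Hence $B>1$.

### Part (a)

Since $f$ is nondecreasing, $|f(x+\xi)-x|\ge|f(x)-x|$ with probability at least $1/2$. Therefore

$$|m'(y)/m(y)|=|f(y)-y|\le\kappa\triangleq\sqrt{2B}. \tag{16}$$

It follows that $R$ is real analytic. It is nonconstant because $\mathsf{mmse}(\pi)\le1<B$. By Lemma 1, the support of $\pi$ is locally finite, and $R=B$ at every nonzero atom.

Let $X\sim\pi$ and $y=X+\xi$. By (16),

$$\mathbb E[e^{\pm(X-y)}\mid y]=e^{1/2}\,m(y\pm1)/m(y)\le e^{1/2+\kappa}.$$

Adding the two bounds shows that every point is within $\kappa+\frac12+\log2$ of the support. This proves unboundedness and the gap bound.

For $x>0$, we also have $m(0)e^{-2\kappa x}\le m(2x)\le\varphi(x)+\pi([x,\infty))$. This gives the lower tail bound.

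For the upper bound we use an exponential weight, as in Agmon's method. Put $\psi=f(y)-y=-\mathbb E[\xi\mid y]$ and $U=2\psi\xi+\psi^2$. Then

$$\mathbb E[U\mid X]=R(X)-1,\qquad \mathbb E[U\mid y]=-\psi^2\le0.$$

With $\chi(x)=e^{c\min(|x|,T)}$, we obtain

$$\begin{aligned}(B-1)\,\mathbb E\chi(X)-B&\le\mathbb E[\chi(X)U]\le\mathbb E[(\chi(X)-\chi(y))U]\\&\le\mathbb E\chi(X)\cdot\mathbb E\big[(e^{c|\xi|}-1)(2\kappa|\xi|+\kappa^2)\big].\end{aligned}$$

Choose $c>0$ so that the last factor is at most $(B-1)/2$, and let $T\to\infty$. Then $\mathbb Ee^{c|X|}<\infty$, and Markov's inequality gives the upper tail bound.

### Part (b)

Suppose that (12) holds. Let $\pi_\infty$ be the measure that agrees with $\pi$ on $[x_0,\infty)$ and satisfies (12) for all Borel sets in $\mathbb R$. Define $m_\infty$, $f_\infty$ and $R_\infty$ from it as before. Since $m_\infty(y+g)=\beta m_\infty(y)$, both $f_\infty(y)-y$ and $R_\infty$ have period $g$, and $\log m_\infty(y)=\mathcal O(1+|y|)$.

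The signed measure $\pi-\pi_\infty$ is nonzero because $\pi_\infty$ has infinite mass. Its support is locally finite and bounded above. It therefore has a largest atom $z$, of weight $c_0\ne0$, and its other atoms lie below $z-\eta$ for some $\eta>0$.

For such an atom $v$ and for $y\ge z$,

$$\varphi(y-v)/\varphi(y-z)\le e^{-\eta(y-z)}e^{-(z-v)^2/2}.$$

The mass of $|\pi-\pi_\infty|$ on unit intervals grows at most exponentially. Hence, as $y\to\infty$,

$$(m-m_\infty)(y)\sim c_0\varphi(y-z),\qquad (m-m_\infty)'(y)\sim-c_0y\varphi(y-z).$$

The bounded function $d\triangleq f-f_\infty=(\log(m/m_\infty))'$ thus satisfies

$$d(y)\sim-c_0y\,\varphi(y-z)/m_\infty(y).$$

In particular, on some half-line $[y_0,\infty)$ it has a constant sign and $|d(y)|=e^{-y^2/2+\mathcal O(y)}$.

Now write

$$R(x)-R_\infty(x)=\int d(y)\,[f(y)+f_\infty(y)-2x]\,\varphi(y-x)\,dy. \tag{17}$$

The bracket equals $2(y-x)+\mathcal O(1)$. It is therefore at most $-1$ for $y\le x-C_0$, where $C_0$ is a constant.

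On $[y_0,x-C_0]$ the integrand has a constant sign. This interval contributes $e^{-x^2/4+\mathcal O(x)}$ in absolute value. The upper bound follows from $y^2+(x-y)^2\ge x^2/2$, and the lower bound from the subinterval $[x/2,x/2+1]$. The regions $y<y_0$ and $y>x-C_0$ contribute at most $e^{-x^2/2+\mathcal O(x)}$.

Thus $R(x)-R_\infty(x)$ tends to zero and is nonzero for all large $x$. Take an atom $x_1>\max(x_0,0)$ of $\pi$. Along the atoms $x_1+ng$, the function $R$ equals $B$ and $R_\infty$ is constant. Their difference is therefore constant along this sequence, a contradiction. ∎

## Appendix B: Proof of Proposition 2

Fix $\gamma\in(1-\tau,1)$ and put $q\triangleq e^{-\gamma b^2/2}$. We first construct the prior for a given large $B=b^2$. Asymptotic notation refers to $b\to\infty$ and is uniform over the steps and their indices.

### 1. A single step

Define

$$\Psi(s)\triangleq\big(F(s,0)-B,\ \partial_uF(s,0)\big),\qquad \Lambda\triangleq\operatorname{diag}\Big(\frac1{2b},\frac1{2b\alpha}\Big).$$

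Let $|\cdot|$ be the Euclidean norm, and let $\|(g,a)\|\triangleq\max(|g|,\alpha^2|a|)$. In the latter norm, $\mathcal K$ is the unit ball about $(b,\alpha)$.

**Lemma 2.** *For large $b$, the following statements hold for $s,s'\in\mathcal K$.*

*(i) We have $\|s-\Lambda\Psi(s)-(b,\alpha)\|=o(1)$ and $|s-s'|\le\frac1{10}|\Psi(s)-\Psi(s')|$. The map $\Psi$ has a unique zero $\bar s\in\mathcal K$.*

*(ii) For $|u|\le1$, we have $\varphi(a-u)=b^{-1+o(1)}$ and $\partial_u^2F(s,u)\le-\sqrt b$.*

*(iii) For $1\le|u|\le0.6b$, we have $F(s,u)\le F(s,0)-b-b^{3/2}\varphi(a-u)$.*

*Proof.* Let $L_n$ be the minimum of $n$ independent standard logistic variables. Since $\Pr(L_n>v)=(1+e^v)^{-n}$,

$$P_n(g,h)=\mathbb E\,\Phi(h+L_n/g).$$

We have $\varphi(h+v)\le\varphi(h)e^{|hv|}$ and $\mathbb Ee^{|L_n|/2}<\infty$. Differentiation and the mean value theorem therefore give, for $|h|\le\sqrt b$ and $i=0,1,2$,

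$$\begin{aligned}\partial_h^iP_n&=\Phi^{(i)}(h)+\mathcal O\big((1+|h|)^i\varphi(h)/b\big),\\ \partial_g\partial_h^iP_n&=\mathcal O\big((1+|h|)^i\varphi(h)/b^2\big).\end{aligned} \tag{18}$$

(i) On $\mathcal K$ we have $\varphi(a)=(2+o(1))/b$ and $Q(a)=\mathcal O(1/(b\alpha))$. Applying (18) to $\Psi=(g^2P_2-B,\ 2gP_1-g^2\partial_hP_2)$ gives

$$D\Psi=\begin{pmatrix}(2+o(1))b&(2+o(1))b\\ \mathcal O(1)&(2+o(1))b\alpha\end{pmatrix},\qquad \Psi(b,\alpha)=\big(\mathcal O(b/\alpha),\ \mathcal O(\alpha)\big).$$

In the norm $\|\cdot\|$, the map $s\mapsto s-\Lambda\Psi(s)$ thus has Lipschitz constant $o(1)$ and moves the center by $o(1)$. It is a contraction of $\mathcal K$, and its fixed point is $\bar s$. Moreover,

$$|s-s'|\le2\|s-s'\|\le4\|\Lambda(\Psi(s)-\Psi(s'))\|\le\frac{2\alpha}{b}|\Psi(s)-\Psi(s')|.$$

(ii) Put $h=a-u$. Then $\varphi(h)=b^{-1}e^{\mathcal O(\alpha)}$, and

$$\partial_u^2F=2-4g\,\partial_hP_1+2ug\,\partial_h^2P_1+g^2\partial_h^2P_2=2-(1+o(1))g^2h\varphi(h).$$

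(iii) Again put $h=a-u$, and note that $F(s,0)=g^2-o(b)$. If $-0.6b\le u\le-1$, then $|f_s-u|\le g-1$ everywhere and $b^{3/2}\varphi(h)=\mathcal O(\sqrt b)$. This proves the claim for negative $u$.

For $u\ge1$, the inequality $P_2\le P_1$ gives

$$F(s,u)\le(g+u)^2-(g^2+2gu)(1-P_1). \tag{19}$$

Suppose that $u\le a+2$. By symmetry of $L_1$, we have $1-P_1\ge Q(h)/2\ge c\varphi(h)/\alpha$. Also $\varphi(h)\ge\varphi(a-1)\ge ce^\alpha/b$. The subtracted term in (19) is therefore of larger order than both $b\alpha$ and $b^{3/2}\varphi(h)$. Since $(g+u)^2=g^2+\mathcal O(b\alpha)$, the claim follows.

If $a+2\le u\le0.6b$, then $P_1\le0.1$, and (19) gives $F\le0.6b^2$. ∎

### 2. Interaction between steps

Call a chain *regular* if all its steps lie in $\mathcal K$. A sequence $\mathbf s\in\mathcal K^{\mathbb N}$ defines a regular chain on $\{0,1,\ldots\}$ with $\mu_0=0$. Setting $\mu_{-j}=-\mu_j$ and $w_{-j}=w_j$ gives the associated *symmetric chain*, for which $t_{1-j}=-t_j$.

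These chains, and their restrictions to intervals of indices, satisfy

$$|g_j-b|\le1,\qquad |t_j-\mu_j|\le2b,\qquad t_{j+1}-t_j\ge b-2.$$

Let $J$ be an index drawn from the posterior. Summing the ratios (7) gives

$$\Pr(J\ge i\mid y)\le2e^{g_i(y-t_i)},\qquad \Pr(J<i\mid y)\le2e^{-g_i(y-t_i)}. \tag{20}$$

Indeed, whenever the bound is nontrivial, each further ratio is at most $1/2$. In particular,

$$\mathbb E[|J-k|^p\mid y]\le C_p(1+|y-\mu_k|)^p\qquad(p\ge1). \tag{21}$$

These bounds justify the differentiations below. By dominated convergence, they also show that the MSE at an atom and its derivative are continuous under coordinatewise convergence of the steps.

**Lemma 3.** *Consider a regular or symmetric chain with MSE function $R$. Let $\tilde R$ be the MSE function of its restriction to an interval of indices $I\ni k$. For $|u|\le b$, put $p=\Pr(J\notin I)$ when $y=\mu_k+u+\xi$. Then, for each $\theta\in(0,1)$,*

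$$\big|\partial_u^n(R-\tilde R)(\mu_k+u)\big|\le C_\theta b^Cp^\theta,\qquad n=0,1,2.$$

*The same bound holds for the difference of the biases. For regular chains, it also holds after one further differentiation with respect to any $g_i$ or $a_i$.*

*Proof.* Translate so that $\mu_k=0$, and keep this atom fixed when varying the steps. Then

$$R(u)=\int\varphi(y-u)\sum_{j,l}W_j(y)W_l(y)(\mu_j-u)(\mu_l-u)\,dy.$$

Put $\ell_j=\log(W_j/W_k)$. For a derivative $\partial$ with respect to one step parameter, (7) gives

$$|\partial\mu_j|\le1,\qquad |\partial\ell_j|\le Cb(1+|y|+|j-k|),$$

and $\partial W_j=W_j\big(\partial\ell_j-\sum_lW_l\,\partial\ell_l\big)$.

Each quantity under consideration can therefore be written as $\mathbb EG(\xi,J_1,J_2,J_3)$, where the $J_i$ are conditionally independent posterior draws and

$$|G|\le Cb^C\Big(1+|\xi|+\sum_i|J_i-k|\Big)^C.$$

The same function $G$ serves for the restricted chain, whose posterior is the original one conditioned on $I$. Couple the draws by keeping $J_i$ if it lies in $I$ and redrawing it from the conditional law otherwise. The triples differ with probability at most $3p$. Hölder's inequality and (21) finish the proof. ∎

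Take $I=\{k-1,k\}$, with $k\ge1$ in the symmetric case. If $|u|\le0.6b$ and $|\xi|\le b/5$, then $t_{k-1}+b/10\le y\le t_{k+1}-b/10$. Hence (20) gives $p\le e^{-cb^2}$. The restricted MSE is $F(s_k,u)$, so Lemma 3 implies, with room to spare,

$$\big|\partial_u^n[R(\mu_k+u)-F(s_k,u)]\big|\le b^{1/4}+b^{5/4}\varphi(a_k-u) \tag{22}$$

for $|u|\le0.6b$ and $n\le2$. For a symmetric chain, the choice $I=\{0\}$ similarly gives

$$R(x)\le b^2/2,\qquad |x|\le0.6b. \tag{23}$$

We record these weak forms because they will also hold in the complex model.

At $u=0$ we need sharper estimates. For $n\ge1$, we have $|t_{k\pm n}-\mu_k|\ge n(b-\alpha-2)$. Taking expectations in (20) gives

$$\Pr(J\ge k+n)+\Pr(J<k-n)\le e^{-(n-1/2)b^2+\mathcal O(nb\alpha)}\le e^{-(1-o(1))nb^2/2}.$$

Define the residual $\mathcal E_k\triangleq(R(\mu_k)-B,\ R'(\mu_k))$. Lemma 3 with $\theta>\gamma$ yields three facts for large $b$.

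- **(F1)** We have $|\mathcal E_k-\Psi(s_k)|\le q$.
- **(F2)** Deleting all atoms of negative index changes $\mathcal E_k$ by at most $q^k$, for $k\ge1$.
- **(F3)** For regular chains, $|\nabla_{s_i}(\mathcal E_k-\Psi(s_k))|\le q^{\max(1,|i-k|)}$.

For (F3), use $I=\{k-1,k\}$ if $i=k$. Use $I=\{j<i\}$ if $i>k$, and $I=\{j\ge i\}$ if $i<k$. In the last two cases, the restricted chain does not depend on $s_i$.

Now take two regular chains with the same index set. Changing one step at a time in (F3), and applying Lemma 2(i), gives

$$|s_k-s_k'|\le\frac1{10}\Big(|\mathcal E_k-\mathcal E_k'|+\sum_iq^{\max(1,|i-k|)}|s_i-s_i'|\Big). \tag{24}$$

### 3. Construction of the least favorable prior

For $\mathbf s\in\mathcal K^{\mathbb N}$, form the symmetric chain and consider the map

$$\mathbf s\longmapsto\big(s_k-\Lambda\mathcal E_k(\mathbf s)\big)_{k\ge1}.$$

For $|u|\le1$, the right side of (22) is at most $b^{1/3}$. By Lemma 2(i), the map therefore sends $\mathcal K^{\mathbb N}$ into itself. This set is convex and compact in the product topology, and the map is continuous. The Schauder–Tychonoff theorem gives a fixed point, at which

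$$R(\mu_k)=B,\qquad R'(\mu_k)=0\qquad(k\ge1).$$

These points are global maxima. For $|u|\le1$, Lemma 2(ii) and (22) give $R''(\mu_k+u)<0$. For $1\le|u|\le0.6b$, Lemma 2(iii) and (22) give

$$R(\mu_k+u)\le B+b^{1/3}+b^{1/4}-b<B.$$

Together with (23) and symmetry, these ranges cover the line.

Since $w_k/w_{k-1}\le q$, the chain can be normalized to a prior $\pi_B$. Put $\varepsilon(B)=1-\pi_B(\{0\})$. By Lemma 1, $\pi_B$ is the unique least favorable prior for $\varepsilon(B)$, and its posterior mean is the unique solution of (2). In particular, the fixed point is unique for each $B$.

If $B_n\to B$, every coordinatewise subsequential limit of the corresponding fixed points is a fixed point for $B$. Thus $\varepsilon(B)$ is continuous. By (6),

$$\log(1/\varepsilon(B))\sim b^2/2. \tag{25}$$

The intermediate value theorem shows that the construction covers every sufficiently small $\varepsilon$.

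### 4. Convergence to a lattice

Consider the chain on $\mathbb Z$ whose steps all equal $s\in\mathcal K$. Its residual does not depend on $k$. By (F1), Lemma 2(i) and Brouwer's theorem, this residual vanishes at some $s_*=(g_*,a_*)\in\mathcal K$. Put $\beta_*=e^{-g_*^2/2-g_*a_*}$.

Taking suprema in (24) shows that the constant sequence $s_*$ is the only sequence in $\mathcal K^{\mathbb Z}$ whose residuals all vanish.

Delete the atoms of negative index from this chain and from $\pi_B$. By (F2), both resulting regular chains have residuals at most $q^k$ at atom $k$. Hence $d_k=|s_k-s_*|$ satisfies

$$d_k\le\frac15q^k+(Td)_k,\qquad (Td)_k\triangleq\frac1{10}\sum_{i\ge1}q^{\max(1,|i-k|)}d_i.$$

The operator $T$ is positive and has norm less than $1$ on bounded sequences. For $v_k=(2q)^k$, summing geometric series gives $Tv\le v/5$. Therefore $(d-v)_+\le T(d-v)_+$, which forces

$$|s_k-s_*|\le(2q)^k. \tag{26}$$

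Since $\gamma>1-\tau$, equations (6), (25) and (26) prove (13).

By (26), $\mu_k-kg_*$ converges. Translate the periodic chain to match this limit, and let $f_*$ be its posterior mean. Then (7) and (20) give $f_{\pi_B}(y)-f_*(y)\to0$ as $y\to\infty$. The periodic function $f_*(y)-y$ is nonconstant, since $f_*$ varies by only $o(1)$ on $[t_k+1,t_{k+1}-1]$.

### 5. The performance formulas

By (F1) and Lemma 2(i), both $s_1$ and $s_*$ are within $q$ of $\bar s$. Also, $\varepsilon=2w_1(1+\mathcal O(q))$ and $w_0=1-\mathcal O(q)$. Together with (6), this proves (14).

Orthogonality of the estimation error gives

$$M(\varepsilon)=\mathbb E[X(X-f_\pi(y))]=2\sum_{k\ge1}w_k\mu_k\,\mathbb E[\mu_k-f_\pi(\mu_k+\xi)].$$

By Lemma 3, the expectation for $k=1$ is $g_1P_1(g_1,a_1)+\mathcal O(q)$. Every bias is at most $b$ in absolute value, so the other terms sum to $\mathcal O(\varepsilon b^2q)$. Hence

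$$M(\varepsilon)=\varepsilon\big(\bar g^2\bar P_1+\mathcal O(b^2q)\big).$$

Finally, $(1-\varepsilon)\rho^*(B)=M(\varepsilon)-\varepsilon B$ and $B=\bar g^2\bar P_2$. By (8) and (18),

$$\bar g^2(\bar P_1-\bar P_2)=\bar g\,\partial_hP_1(\bar g,\bar a)\to2.$$

The additive errors thus give the relative errors claimed in (15). ∎

## Appendix C: Proof of Proposition 3

We keep the notation of Appendix B. Given $\mathbf s\in\mathcal K^{\mathbb N}$, put $\mu_0=0$, $\mu_k=g_1+\cdots+g_k$ and $t_k=\mu_k+a_k$.

### 1. The posterior for a ring prior

Let $I_0$ and $I_1$ be the modified Bessel functions, and put $A=I_1/I_0$. We use the standard facts that $I_0(z)\sim e^z/\sqrt{2\pi z}$, that $A$ is increasing, and that $0\le z(1-A(z))\le C$ for $z\ge0$.

At $r=|y|$, the posterior ring probabilities and the posterior mean are

$$W_j(r)\propto w_je^{-\mu_j^2/2}I_0(\mu_jr),\qquad f(y)=\frac yr D(r),\qquad D(r)=\sum_jW_j(r)\mu_jA(\mu_jr).$$

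Choose the weights so that $W_j(t_j)=W_{j-1}(t_j)$. This gives

$$w_j/w_{j-1}=\vartheta_je^{-g_j^2/2-g_ja_j},\qquad c\le\vartheta_j\le Cb,\qquad \lim_{j\to\infty}\vartheta_j=1. \tag{27}$$

The total mass is therefore finite, and (25) holds.

Since $\mu_jA(\mu_jr)=\mu_j+\mathcal O(1/r)$ uniformly in $j$, integrating the log-ratio from $t_j$ to $r$ gives

$$\begin{aligned}\log\frac{W_j(r)}{W_{j-1}(r)}&=(r-t_j)\Big(g_j+\mathcal O\big(1/\min(r,t_j)\big)\Big),\\ D(r)&=\sum_j\mu_jW_j(r)+\mathcal O(1/r).\end{aligned} \tag{28}$$

For $r\ge b/4$, the tail bounds (20) thus hold with $b/2$ in place of $g_i$. The ratios $W_j/W_{j-1}$ increase with $r$, so $0\le D(r)\le e^{-cb^2}$ for all $r\le0.8b$. Consequently,

$$|f(y)-y|\le Cb\qquad\text{for all }y\in\mathbb C. \tag{29}$$

The MSE depends only on $|x|$. For real $x\ge0$, let $R(x)$ denote the MSE minus $1$. The preceding bounds give $R(x)=x^2-1+o(1)$ for $x\le0.6b$, which proves (23).

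### 2. Verification of (22)

Let $x=\mu_k+u$, where $k\ge1$ and $|u|\le0.6b$. Write $y=x+\xi+\mathrm i\zeta$ and $h=a_k-u$. By (29), the complement of the event

$$\Omega=\{|\xi|,|\zeta|\le b^{0.01}\}$$

contributes $o(1)$ to all the expectations below.

On $\Omega$, the bound $x\ge0.39b$ gives

$$r=x+\xi+\mathcal O(b^{-0.98}),\qquad \Re f(y)=D(r)+\mathcal O(b^{-0.98}),\qquad \Im f(y)=\mathcal O(b^{0.01}).$$

Rings other than $k-1$ and $k$ change $D(r)-\mu_k$ by an exponentially small amount. In (28), the slope for the remaining pair is $g_k(1+\mathcal O(b^{-2}))$. Replacing it by $g_k$ changes the estimate by $\mathcal O(1/b)$, because $ve^v/(1+e^v)^2$ is bounded. Hence, on $\Omega$,

$$\Re f(y)-\mu_k=f_{s_k}(u+\xi+\eta)+\mathcal O(b^{-0.9}),\qquad |\eta|\le b^{-0.9}.$$

Since $f_{s_k}$ is increasing,

$$\begin{aligned}&\mathbb E\big[|\Re f(y)-\mu_k-f_{s_k}(u+\xi)|\,\mathbf 1_\Omega\big]\\&\quad\le g_k\big[P_1(g_k,h+b^{-0.9})-P_1(g_k,h-b^{-0.9})\big]+Cb^{-0.9}\\&\quad\le Cb^{0.1}\varphi(h)+Cb^{-0.9}.\end{aligned} \tag{30}$$

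The last step uses (18) when $|h|\le\sqrt b-1$. Otherwise, monotonicity of $P_1$ and (18) show that the bracket is exponentially small.

With $\mathcal L=|f(y)-x|^2$, differentiation of the Gaussian integral gives

$$R'=\mathbb E[\xi\mathcal L+2(x-\Re f)],\qquad R''=\mathbb E[(\xi^2-1)\mathcal L+4\xi(x-\Re f)]+2. \tag{31}$$

The same identities hold for the two-atom real rule. On $\Omega$, both estimation errors are $\mathcal O(b)$, and the polynomials in $\xi$ are $\mathcal O(b^{0.02})$. By (30), the left side of (22) is therefore at most $Cb^{1.12}\varphi(h)+Cb^{0.12}$. This proves (22).

The construction in Appendix B.3 uses only Lemmas 1 and 2, the bounds (22) and (23), continuity, and the size of the weight ratios. Continuity follows here from (28), (29) and dominated convergence, and the ratios are given by (27). The construction therefore yields the unique least favorable prior for every small $\varepsilon$. Its steps lie in $\mathcal K$, and $R(\mu_k)=B$ and $R'(\mu_k)=0$ for all $k\ge1$.

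### 3. The limiting spacing

Fix $B$. From any sequence $k\to\infty$, extract a subsequence along which $(s_{k+j})_j$ converges coordinatewise to some $\mathbf s^\infty\in\mathcal K^{\mathbb Z}$. Let $f^\infty$ be the posterior mean of the real chain with these steps and with atom $0$ at the origin.

By (28) and the posterior tail bounds,

$$f(\mu_k+v+\mathrm i\zeta)-\mu_k\longrightarrow f^\infty(v)+\mathrm i\zeta\qquad(v,\zeta\in\mathbb R).$$

The imaginary part contributes exactly $1$ to the limiting MSE and nothing to its derivative. By (29), (31) and dominated convergence, all residuals of $\mathbf s^\infty$ vanish.

The uniqueness established in Appendix B.4 shows that $\mathbf s^\infty$ is the constant sequence $s_*$. Hence $s_k\to s_*$, and (27) gives $w_k/w_{k-1}\to\beta_*$. ∎

## References

[1] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, pp. 425–455, 1994.

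[2] A. Weiss and B. Nadler, "'Self-Wiener' filtering: Data-driven deconvolution of deterministic signals," arXiv:2007.10164.

[3] A. Weiss, "GSW: Generalized 'self-Wiener' denoising," arXiv:2603.27763, 2026.

[4] P. J. Bickel, "Minimax estimation of the mean of a normal distribution subject to doing well at a point," in *Recent Advances in Statistics*. Academic Press, 1983, pp. 511–528.

[5] D. L. Donoho, I. M. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, pp. 3396–3433, 2013.

[6] C. L. Mallows, "Problem 78-4: Minimizing an integral," *SIAM Review*, vol. 20, p. 183, 1978.

[7] P. J. Bickel and J. R. Collins, "Minimizing Fisher information over mixtures of distributions," *Sankhyā, Ser. A*, vol. 45, pp. 1–19, 1983.

[8] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *J. Roy. Statist. Soc. B*, vol. 54, pp. 41–81, 1992.

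[9] I. M. Johnstone, "On minimax estimation of a sparse normal mean vector," *Ann. Statist.*, vol. 22, pp. 271–289, 1994.

[10] R. Koenker and J. Gu, "Robustifying empirical Bayes," arXiv:2603.00704, 2026.

[11] C. R. Blyth, "On minimax statistical decision procedures and their admissibility," *Ann. Math. Statist.*, vol. 22, pp. 22–42, 1951.
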